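# Optimal Rate–Latency Tradeoff of Wireless Aggregation via Truncated Channel Inversion and Random Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The summation of $d$-dimensional vectors held by $N$ arbitrarily located workers is studied in the signal-to-interference-plus-noise ratio (SINR) model with power control. Known schedules attain either logarithmic latency or a nearly constant rate, and the tradeoff between the two was left open. Here, a rule resembling truncated channel inversion for fading channels is used on interference channels, with random relays taking the role of the fading. The worst-case number of channel usages is shown to be $\Theta(d+d\log N/\log(d+1))$. The upper bound uses only additions, whereas the lower bound allows arbitrary coding. Consequently, the worst-case latency at rate $R$ is $N^{\Theta(R)}\log N$ up to constant factors. When the ratio of the largest to the smallest distance is polynomial in $N$, the number of channel usages drops to $\Theta(d+\log N)$. Such networks admit a constant rate and logarithmic latency simultaneously.

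## Nomenclature

| Symbol | Definition |
|---|---|
| $N$, $d$ | Number of workers, dimension of the gradient |
| $T$, $R$, $D$ | Number of channel usages, rate, latency |
| $\alpha$, $\beta$, $\sigma^2$ | Pathloss exponent, SINR threshold, noise power |
| $\delta(\cdot,\cdot)$ | Distance |
| $\Delta$ | Ratio of the largest to the smallest distance between workers |
| $s_e$, $r_e$, $l_e$, $p_e$ | Sender, receiver, length and power of link $e$ |
| $i(Q)$, $o_Q$ | Level and center of hub $Q$ |
| $x(Q,j)$ | Relay of $Q$ for coordinate $j$ |
| $k_0$ | Truncation threshold |
| $K$, $\chi$ | Number of frames, channel usages per frame |

## I. Introduction

An iteration of wireless federated learning cannot finish until the server holds every coordinate of the summed gradient. Workers at very different distances make this step difficult because of the near-far effect. Dong *et al.* [1] let each worker invert its own channel, stay silent when inversion is too costly, and compensate by the inverse of its scheduling probability. Their workers transmit orthogonally, so one aggregation takes $N(d+1)$ channel usages.

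We ask how many channel usages are needed when the workers share the channel and relay for one another. For $d=1$ the answer is the aggregation latency, and for $d\to\infty$ it determines the aggregation rate. Finite $d$ requires the tradeoff between the two.

**Related works and motivations.** The worst-case analysis of the SINR model [2] began with Moscibroda and Wattenhofer [3]. Moscibroda [4] obtained the aggregation rate $\Omega(1/\log^2N)$ for every planar placement. Halldórsson and Mitra [5] achieved the optimal latency $O(\log N)$ at rate $\Omega(1/\log N)$, which gives $O(d\log N)$ channel usages. Halldórsson and Tonoyan [6] raised the rate to $\Omega(1/\log^*\Delta)$ by scheduling a minimum spanning tree. That tree can have linear depth, and pipelining along it gives $O((d+N)\log^*\Delta)$ channel usages.

The tension between rate and latency is pointed out in [6, Sec. 3.1], where a bicriteria result with "modest tradeoffs" is suggested as plausible. To our knowledge, no such result has been published, and the only known lower bound on the number of channel usages is the elementary $\Omega(d+\log N)$.

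**Contributions.** We settle this question with a scheme that resembles the truncated channel inversion of [1]. On a shared channel, the counterpart of a deep fade is a much longer link that ends nearby. We make this event random by routing each coordinate through its own random relays. The scheduling probability is then close to one at every location. The results are as follows.

- Every placement can be aggregated in $O(d+\log\Delta)$ channel usages. This is optimal whenever $\Delta\le N^{O(1)}$, which covers grids and, with high probability, uniformly random placements.
- An accelerated algorithm takes $O(d+d\log N/\log(d+1))$ channel usages, regardless of $\Delta$.
- A matching lower bound holds on a line, even with arbitrary coding. In the worst case, logarithmic latency therefore forces the rate $O(1/\log N)$, and a constant rate forces polynomial latency.

Several tools are borrowed. The power assignment and its feasibility argument are due to Kesselheim [7], and the hierarchy of cells is a standard net-tree [8]. Routing through random members of nested clusters comes from wired networks [9], [10], as does the delay-sequence method [11]. The lower bound uses the exponential chain of [3], and its counting argument is related to the depth–weight tradeoffs for graphs on a line in [12], [13].

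**Organization and notations.** Section II constructs the hierarchy and the relays, and Section III states the problem. Section IV presents the algorithms. Section V gives the converse and the tradeoff, and Section VI concludes. Constants, including those hidden in asymptotic notation, depend only on $\alpha$, $\beta$ and the parameters $m$, $C_0$ of Condition 1. We assume $N\ge2$.

## II. Preliminaries

### A. Hierarchy of Cells

Let $W$ be a set of at least two workers in a metric space. Take their smallest distance as the unit of length.

**Algorithm 1: Net Hierarchy**

1. Set $V_0=W$.
2. For $i=1,2,\ldots$, choose a maximal subset $V_i\subseteq V_{i-1}$ with pairwise distances at least $8^i$. Attach each point of $V_{i-1}$ to a nearest point of $V_i$. Stop when $|V_i|=1$.
3. For $o\in V_i$, define the *level-$i$ cell with center $o$* as the set of workers whose chain of attachments reaches $o$ at level $i$.

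A level-$i$ cell with $i\ge1$ is partitioned into *subcells* of level $i-1$. The subcell with the same center is called *central*. An attachment to $V_i$ is shorter than $8^i$, so

$$\delta(x,o)<\tfrac87\,8^i\quad\text{for every }x\text{ in the cell}. \tag{1}$$

For $i\ge1$ we also have

$$\delta(z,o)>\tfrac5{14}\,8^i\quad\text{for every }z\in W\text{ outside the cell}. \tag{2}$$

Indeed, if $\delta(z,o)\le\frac5{14}8^i$, then (1) puts the level-$(i-1)$ center of $z$ at distance less than $8^i/2$ from $o$. That center is therefore attached to $o$.

A cell with at least two subcells is a *hub*. The *hub tree* has the hubs as inner vertices and the workers as leaves. The parent of a vertex is the lowest hub above it. As a set, each child of a hub equals one of its subcells. There are fewer than $|W|$ hubs, and the height of the tree is at most $1+\log_8\Delta$. Distances along this tree are counted in *generations*. Each generation lowers the level by at least one.

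### B. Random Relays

Proceeding downward from the root, call a hub a *switch* unless the cell one level above it is a switch. A *relay* of a hub is drawn by descending from that hub to level $0$. At a switch the descent enters a uniformly random subcell, and at every other cell it enters the central subcell. The relay of a leaf is the worker itself.

Of two consecutive hubs on a downward path, at least one is a switch. Hence, if $x$ is a relay of $P$ and the hub $U$ lies $k$ generations below $P$, then

$$\Pr[x\in U]\le2^{-\lfloor k/2\rfloor}. \tag{3}$$

The central steps keep relays away from cell boundaries. Let $x$ be a relay of a hub $P$ or of a child of $P$. Let $U\ni x$ be a hub equal to or below $P$. Then

$$\delta(x,z)>8^{i(U)-3}\quad\text{for every }z\in W\text{ outside the subcell of }U\text{ that contains }x. \tag{4}$$

This is trivial for $i(U)\le2$. Otherwise, the cell of $x$ at one of the levels $i\in\{i(U)-1,i(U)-2\}$ is not a switch, so $x$ lies in its central subcell. By (1) and (2), $\delta(x,z)>(\frac5{14}-\frac17)8^i>8^{i-1}$, which proves (4).

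## III. System Model and Problem Description

### A. Problem Description

A server and $N$ workers, together called nodes, occupy distinct points of a metric space. Worker $n$ holds a quantized gradient $y_n\in\mathbb A^d$, where $\mathbb A$ is a finite abelian group with $|\mathbb A|\ge2$. The server must compute $\sum_ny_n$ exactly.

In each *channel usage*, a feasible set of links is activated and each link carries one symbol of $\mathbb A$. The symbol may be any function of the sender's input and of its earlier receptions. Links and powers are chosen from the locations and do not depend on the gradients. Different coordinates may follow different routes. Let $T^*(d)$ be the least number of channel usages for a given placement.

In the streaming version at *rate* $R$, where $1/R$ is an integer, each worker obtains its $j$th symbol at time $(j-1)/R$. The *latency* is at most $D$ if, for every $j$, the server knows the $j$th sum at time $(j-1)/R+D$.

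### B. Signal Model for Concurrent Links

Let $\beta>0$ and $\sigma^2>0$. A set $S$ of node-disjoint links is *feasible* if there are powers such that

$$p_el_e^{-\alpha}\ge\beta\Big(\sigma^2+\sum_{f\in S\setminus\{e\}}p_f\,\delta(s_f,r_e)^{-\alpha}\Big),\qquad e\in S. \tag{5}$$

As in [3]–[5], the powers are not capped, so feasibility does not depend on the unit of length. We write $\delta(e,f)$ for the smallest distance between an end of $e$ and an end of $f$.

Given an order $\prec$ on $S$, each link inverts its pathloss against the noise and the earlier links [7]:

$$p_f=2\beta\,l_f^\alpha I_f,\qquad I_f:=\sigma^2+\sum_{e\prec f}p_e\,\delta(s_e,r_f)^{-\alpha}. \tag{6}$$

A short link near the end of a long link may need so much power that it drowns the long link. Such links have to be truncated.

## IV. Algorithm Design and Latency Analysis

Both algorithms rely on the following conditions.

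**Condition 1 (Packing).** There are constants $C_0\ge1$ and $m>0$ with the following property. For $0<r\le r'$, any set of nodes with pairwise distances at least $r$, all within distance $r'$ of some node, has at most $C_0(r'/r)^m$ elements.

**Condition 2 (Pathloss).** The pathloss exponent satisfies $\gamma:=\alpha-m>0$.

Condition 1 holds in $\mathbb R^m$ with $C_0=3^m$. In the plane, Condition 2 is the usual assumption $\alpha>2$ of [5], [6]. By Condition 1, a hub has at most $b:=\lceil C_08^m\rceil$ children.

Fix an integer threshold $k_0\ge6$. Distinct hubs $P,Q$ with $i(P)\ge i(Q)$ are *neighbors* if either

- $Q$ lies at most $k_0$ generations below $P$, or
- $i(P)\le i(Q)+k_0$ and $\delta(o_P,o_Q)\le8^{i(P)+k_0}$.

Neighbors will transmit orthogonally. The remaining conflicts depend on the relays. Let the hub $Q$ lie $k\ge k_0$ generations below $P$. A relay of $P$ *shadows* $Q$ if it lies in the hub that is $\lceil k/2\rceil$ generations below $P$ on the path to $Q$. By (3), this has probability at most

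$$\psi(k):=2^{1-k/4}. \tag{7}$$

We set $\psi(k)=0$ for all integers $k<k_0$.

**Lemma 1.** *Assume Conditions 1 and 2, and let $k_0$ be a sufficiently large constant. Let $S$ be a set of links, each assigned to a hub called its owner, such that*

1. *the owners are distinct, and no two are neighbors;*
2. *each end of a link is a relay of its owner or of a child of its owner;*
3. *none of these relays shadows an owner.*

*Then $S$ is feasible with the powers (6), where links are ordered by nonincreasing level of their owners.*

*Proof:* See Appendix A.

We next describe the *tree phase* used by both algorithms. Choose a set of hubs, called *heads*, that includes the root. Delete the edge above every head other than the root. This splits the hub tree into *pieces*. Let $g$ be an integer such that each worker lies at most $g$ generations below the head of its piece. Independently draw a relay $x(Q,j)$ for every vertex $Q$ and every coordinate $j$. Relays are distinguished by their labels $(Q,j)$, so one worker may act as several relays.

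An edge of the hub tree is owned by its upper end. Color the edges so that edges with equal or neighboring owners receive different colors. A hub has at most $k_0+(k_0+1)C_08^{mk_0}$ neighbors of equal or higher level. Greedy coloring from the highest level down therefore uses a constant number $\chi$ of colors. A *frame* consists of $\chi$ channel usages, one for each color.

For a remaining edge $a$ with owner $Q$, let $a^-$ be the edge above $Q$. The timetable is

$$t(a,j)=\min\big\{t>\max\{t(a^-,j),\,t(a,j-1)\}:\ Q\text{ is not truncated in frame }t\big\}. \tag{8}$$

Here $t(a,0)=0$, and $t(a^-,j)=0$ if $Q$ is a head. A relay $x(P,j)$ is *active* in frame $t$ if $t(a,j)=t$ for a remaining edge $a$ incident to $P$. A hub is *truncated* in frame $t$ if it is shadowed by a relay that is active in that frame. Only ancestors at least $k_0$ generations above a hub can truncate it, and they do so in finitely many frames. Thus (8) is well defined from the root downward.

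The frames are executed in the reverse order $K,K-1,\ldots,1$. In frame $t(a,j)\le K$, the relay for coordinate $j$ at the lower end of $a$ sends its partial sum to the one at the upper end, which adds it to its own. The transmission takes the channel usage of the color of $a$, and it is omitted if the two relays are the same worker. Partial sums at hubs start from zero. By Lemma 1, every channel usage is feasible.

A worker is *scheduled* if the edge $a$ above it has $t(a,d)\le K$. Only scheduled workers may inject their vectors, and a worker that does not inject sends zeros. Since $t(a^-,j)<t(a,j)$, upper edges are executed after lower ones. For each head $Q$, the relay $x(Q,j)$ therefore ends with the $j$th coordinate of the sum injected into its piece.

**Lemma 2.** *Assume Condition 1, and let $k_0$ be a sufficiently large constant. If $K\ge2(d+g)$, then each worker is scheduled with probability at least $1-e^{-K}$.*

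*Proof:* See Appendix B.

From now on, $k_0$ is fixed so that both lemmas hold. With real-valued symbols, scaling each gradient by the inverse of its scheduling probability would give an unbiased sum, as in [1]. By Lemma 2 this factor is at most $1/(1-e^{-K})$ at every location. Since we need the exact sum, we instead either enlarge $K$ or let the unscheduled workers try again.

### A. TCI Aggregation Algorithm

The truncated-channel-inversion (TCI) algorithm uses the root as the only head, with

$$g=\lceil1+\log_8\Delta\rceil,\qquad K=2(d+g)+\lceil2\ln N\rceil. \tag{9}$$

Every scheduled worker injects its gradient. After the tree phase, the $d$ relays of the root report to the server one at a time.

**Theorem 1.** *Under Conditions 1 and 2, the TCI algorithm computes the sum with probability at least $1-1/N$ in $O(d+\log\Delta)$ channel usages. In particular,*

$$T^*(d)=O(d+\log\Delta). \tag{10}$$

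*Proof:* See Appendix C.

The dimension and the height of the hierarchy enter (10) additively, because all levels work concurrently on different coordinates.

### B. Accelerating the TCI Algorithm

The height of the hub tree can be linear in $N$. We therefore cut the tree into pieces of height $O(d)$, merge each piece into one worker, and repeat.

**Algorithm 2: Accelerated TCI Algorithm**

Set $g=64(d+1)$ and $K=2(d+g)$, and let $W$ contain all workers. Repeat the following stage $\lceil2\ln N/\ln(d+1)\rceil$ times.

1. If $|W|\le1$, send the remaining vector, if any, to the server. Set $W=\emptyset$ and stop.
2. Apply Algorithm 1 to $W$. Classify the non-root hubs by depth modulo $g$. The heads are the root and the hubs of a smallest of the $g$ classes.
3. Draw the relays and compute (8). For each non-root head $Q$, draw one more relay $x(Q,0)$, its *leader*.
4. Call a non-root head *spoiled* if it is shadowed by one of the $d+1$ relays of another non-root head.
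5. Run the tree phase. A worker injects its vector if it is scheduled and its head is not spoiled. It then resets its vector to zero.
6. In the $j$th of $d$ further frames, each unspoiled non-root head $Q$ sends its sum from $x(Q,j)$ to $x(Q,0)$, using the color of an edge owned by $Q$. The leader adds what it receives to its vector.
7. The $d$ relays of the root report to the server one at a time, and the server accumulates their symbols.
8. Replace $W$ by the leaders together with the workers that did not inject.

**Remark 1 (Link Budget Analysis).** Steps 5–7 take $\chi K+\chi d+d=O(d)$ channel usages, regardless of $|W|$ and of the locations. This is where truncation is needed: a stage never waits for its slowest worker.

**Theorem 2.** *Under Conditions 1 and 2, Algorithm 2 computes the sum with probability at least $1-1/N$. Its number of channel usages, and hence $T^*(d)$, is*

$$O\Big(d+\frac{d\log N}{\log(d+1)}\Big). \tag{11}$$

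*Proof:* See Appendix D.

For both algorithms, success depends only on the relays and can be checked before any transmission. Redrawing an unsuccessful choice gives a fixed schedule that is correct for all inputs.

## V. Converse Results and Comparison

The *exponential chain* places node $n$ at the point $2^n$ of the real line, for $n=0,\ldots,N$. Node $0$ is the server.

**Theorem 3.** *Every placement satisfies $T^*(d)\ge\max\{d,\log_2(N+1)\}$. On the exponential chain, for all $\alpha,\beta>0$,*

$$T^*(d)\ge\frac{d\ln(N+1)}{2+4B\,(1+\ln(d+1))},\qquad B:=1+\frac{4^\alpha}{\beta^2}. \tag{12}$$

*Proof:* See Appendix E.

Table I combines the three theorems. For example, at $d=\lceil\log N\rceil$ with polynomial $\Delta$, the guarantee improves from $O(\log^2N)$ to the optimal $O(\log N)$.

**Table I. Channel usages per aggregation in the plane with $\alpha>2$**

| Result | Channel usages |
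|---|---|
| Orthogonal transmission [1] | $N(d+1)$ |
| Minimum-latency tree, repeated [5] | $O(d\log N)$ |
| Minimum spanning tree, pipelined [6] | $O((d+N)\log^*\Delta)$ |
| Theorems 1 and 3: every placement with $\Delta\le N^{O(1)}$ | $\Theta(d+\log N)$ |
| Theorems 2 and 3: worst placement | $\Theta(d+d\log N/\log(d+1))$ |

**Corollary 1 (Rate–Latency Tradeoff).** *Under Conditions 1 and 2, there are constants $c,C>0$ such that the following hold.*

1. *Every placement admits a rate of at least $c$ with latency at most $C\log_2(2\Delta)$.*
2. *Every placement admits every rate $R\le c$ with latency at most $CN^{CR}\log_2N$.*
3. *On the exponential chain, rate $R$ requires latency at least $cN^{cR}\log_2N$.*

*Proof:* See Appendix F.

The question of [6] thus has two answers. For polynomial $\Delta$, no tradeoff is needed. For unrestricted placements, the latency is exponential in $R\log N$, and the rate of [5] is optimal among schedules with logarithmic latency.

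## VI. Concluding Remarks

The worst-case number of channel usages for summing vectors in the SINR model has been determined up to constant factors for all $N$ and $d$. Truncated channel inversion with random relays attains it using only additions, and coding does not improve the order. The schedules are computed centrally with uncapped powers, and the constants have not been optimized. The model excludes over-the-air superposition of symbols. The exact dependence on $\Delta$ between the polynomial and the exponential regimes remains open.

## Appendix A: Proof of Lemma 1

Let $Z$ be a set of nodes with pairwise distances at least $r$, each at distance at least $\rho r$ from a node $x$, where $\rho\ge1$. Applying Condition 1 to dyadic annuli gives

$$\sum_{z\in Z}\Big(\frac r{\delta(x,z)}\Big)^\alpha\le\sum_{u\ge0}\frac{C_0(2^{u+1}\rho)^m}{(2^u\rho)^\alpha}=C_1\rho^{-\gamma},\qquad C_1:=\frac{2^mC_0}{1-2^{-\gamma}}. \tag{13}$$

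We use (13) with $r=8^i$ for centers of hubs of a common level $i$.

Fix $e\in S$, its owner $P$, and one of its ends $x$. Let $Q$ range over the owners of the later links. Each such $Q$ is disjoint from $P$ or lies below $P$.

*Case 1: $Q$ is disjoint from $P$.* Put $u=i(P)-i(Q)\ge0$. If $u>k_0$, then (4) with $U=P$ gives $\delta(x,o_Q)>8^{i(Q)+u-3}$. If $u\le k_0$, then (1) and the fact that $P,Q$ are not neighbors give

$$\delta(x,o_Q)>8^{i(P)}(8^{k_0}-2)\ge8^{i(Q)+k_0-3}.$$

*Case 2: $Q$ lies $k$ generations below $P$.* Since $P,Q$ are not neighbors, $k>k_0$. Let $U$ be the lowest hub on the path from $P$ to $Q$ that contains $x$, and let $U$ lie $k'$ generations below $P$. Because $x$ does not shadow $Q$, we have $k'\le k/2$:

- If $x$ is a relay of $P$, then $k'<\lceil k/2\rceil$.
- If $x$ is a relay of a child off the path, then $k'=0$.
- If $x$ is a relay of the child on the path, then $k-1\ge k_0$, so $k'-1<\lceil(k-1)/2\rceil$.

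In particular, $U\ne Q$, and $x$ and $o_Q$ lie in different subcells of $U$. Put $u=i(U)-i(Q)$. Then $u\ge k-k'\ge\max\{k',k_0/2\}$, and (4) gives $\delta(x,o_Q)>8^{i(Q)+u-3}$. For fixed $x$, the pair $(k',u)$ determines $i(Q)$. Each $u$ allows at most $u+1$ values of $k'$.

Applying (13) for each $u$ in Case 1 and for each $(k',u)$ in Case 2 yields

$$\sum_Q\Big(\frac{8^{i(Q)}}{\delta(x,o_Q)}\Big)^\alpha\le C_1\sum_{u\ge0}8^{-\gamma(\max\{u,k_0\}-3)}+C_1\sum_{u\ge k_0/2}(u+1)8^{-\gamma(u-3)}. \tag{14}$$

The right-hand side tends to zero as $k_0\to\infty$. Choose $k_0$ so that it is at most $\tau/(2\cdot6^\alpha)$, where

$$\tau:=\min\Big\{1,\ \frac1{8\cdot3^\alpha\beta(1+\beta)}\Big\}.$$

Then $\delta(x,o_Q)\ge6\cdot8^{i(Q)}$. By (1), the link $f$ owned by $Q$ has $l_f<3\cdot8^{i(Q)}$, and both of its ends are at distance at least $\delta(x,o_Q)/2$ from $x$. Summing over the two ends of $e$ gives

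$$\sum_{f\succ e}\Big(\frac{l_f}{\delta(e,f)}\Big)^\alpha\le\tau,\qquad e\in S. \tag{15}$$

Thus $l_f\le\delta(e,f)$ whenever $f\succ e$, and the links are node-disjoint.

The rest is the argument of [7], included for completeness. For $h\in S$, let $J_h=\sum_{f\succ h}p_f\,\delta(s_f,r_h)^{-\alpha}$. Substituting (6) gives

$$J_h=2\beta\sigma^2\sum_{f\succ h}\Big(\frac{l_f}{\delta(s_f,r_h)}\Big)^\alpha+2\beta\sum_{e\in S}p_e\sum_{f\succ e,\ f\succ h}\Big(\frac{l_f}{\delta(s_e,r_f)\,\delta(s_f,r_h)}\Big)^\alpha.$$

Every $f$ in the innermost sum satisfies

$$\delta(s_e,r_h)\le\delta(s_e,r_f)+l_f+\delta(s_f,r_h)\le3\max\{\delta(s_e,r_f),\delta(s_f,r_h)\}.$$

By (15) for $e$ and for $h$, that sum is at most $2\cdot3^\alpha\tau\,\delta(s_e,r_h)^{-\alpha}$. Therefore

$$J_h\le4\cdot3^\alpha\beta\tau\Big(\sigma^2+\sum_{e\in S}p_e\,\delta(s_e,r_h)^{-\alpha}\Big)\le\frac{(1+2\beta)I_h+J_h}{2+2\beta}.$$

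Hence $J_h\le I_h$, and the SINR of $h$ is $2\beta I_h/(I_h+J_h)\ge\beta$. ∎

## Appendix B: Proof of Lemma 2

Fix a worker. Let $Q_0,Q_1,\ldots$ be its ancestors in the whole hub tree, starting at the root. Let $a_1,\ldots,a_r$, with $r\le g$, be the edges from its head down to the worker.

*Delay sequence.* Suppose that $t(a_r,d)>K$. Start at $(a_r,d)$ and repeatedly pass to a predecessor that attains the maximum in (8), until this maximum is zero. This gives a chain of at most $r+d-1\le K/2$ edge–coordinate pairs.

For each frame $t\le K$, take the earliest pair of the chain whose time is at least $t$, and let $Q_{v(t)}$ own its edge. By (8), either $t$ is the time of that pair or $Q_{v(t)}$ is truncated in frame $t$. The map $v$ is nondecreasing and takes values in a fixed set of $r$ indices. There are at most $2^{K+g}\le e^{2K}$ such maps.

For a fixed map $v$ of this kind, let $X_v$ count the frames $t\le K$ in which $Q_{v(t)}$ is truncated. We have shown that

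$$\Pr[\text{the worker is not scheduled}]\le e^{2K}\max_v\Pr[X_v\ge K/2]. \tag{16}$$

*Exponential moment.* Let $\xi_{u,j}$ be the indicator that, for some $t\le K$, the relay $x(Q_u,j)$ is active in frame $t$ and shadows $Q_{v(t)}$. A relay is active in at most $b+1$ frames, one for each incident edge. Hence

$$X_v\le(b+1)\sum_{u,j}\xi_{u,j}.$$

By induction on $u$ in (8), the timetables of all edges owned by $Q_u$ are determined by the relays of the hubs $Q_{u'}$ with $u'\le u-k_0$. Let $\mathcal F_u$ be generated by the relays of $Q_0,\ldots,Q_{u-1}$. Then $\mathcal F_u$ determines the frames in which each $x(Q_u,j)$ is active. The relays $x(Q_u,j)$ are independent of one another and of $\mathcal F_u$. Given $\mathcal F_u$, the indicators $\xi_{u,1},\ldots,\xi_{u,d}$ are therefore independent.

An edge carries at most one coordinate per frame, so at most $b+1$ relays of $Q_u$ are active in any frame. By (7),

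$$\sum_j\Pr[\xi_{u,j}=1\mid\mathcal F_u]\le(b+1)\sum_{t=1}^K\psi(v(t)-u).$$

Put $\theta=8(b+1)$. Using $1+(e^\theta-1)q\le\exp(e^\theta q)$ for $q\ge0$, we obtain

$$\mathbb E\Big[e^{\theta\sum_j\xi_{u,j}}\ \Big|\ \mathcal F_u\Big]\le\exp\Big(e^\theta(b+1)\sum_{t=1}^K\psi(v(t)-u)\Big).$$

The right-hand side is deterministic, and $\xi_{u,j}$ is $\mathcal F_{u+1}$-measurable. Iterating over $u$ gives

$$\mathbb E[e^{8X_v}]\le\exp\Big(e^\theta(b+1)K\sum_{k\ge k_0}2^{1-k/4}\Big)\le e^K$$

for a sufficiently large constant $k_0$. By Markov's inequality, $\Pr[X_v\ge K/2]\le e^{-3K}$. Substituting into (16) completes the proof. ∎

## Appendix C: Proof of Theorem 1

By (9) and Lemma 2, some worker is unscheduled with probability at most $Ne^{-K}\le1/N$. Otherwise the relays of the root hold the full sum. The tree phase is feasible by Lemma 1, and a single link to the server is always feasible. The algorithm takes $\chi K+d=O(d+\log\Delta+\log N)$ channel usages. Condition 1 gives $N\le C_0\Delta^m$, which proves (10). ∎

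## Appendix D: Proof of Theorem 2

The tree phase is feasible by Lemma 1. In Step 6, the links of one channel usage have distinct, non-neighboring owners. Their ends are relays of non-root heads, and none of these shadows an unspoiled head. Lemma 1 therefore applies again.

Every injected vector reaches a leader or the server. Thus each stage preserves the sum of the vectors held by the server and by the members of $W$.

Consider a stage with $|W|\ge2$, and let $W'$ be the set produced by Step 8. There are at most $|W|/g$ leaders. Each worker lies at most $g$ generations below its head, so by Lemma 2 it is unscheduled with probability at most $e^{-K}\le1/g$. The depths of non-root heads differ by multiples of $g$. By (7), a given head is spoiled with probability at most

$$(d+1)\sum_{u\ge1}2^{1-ug/4}\le4(d+1)\,2^{-16(d+1)}\le\frac1g.$$

Consequently,

$$\mathbb E\big[\,|W'|\ \big|\ W\big]\le\frac{3|W|}g\le\frac{|W|}{d+1}.$$

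This also holds for $|W|\le1$, where $W'$ is empty. After all stages, $\mathbb E|W|\le N\cdot N^{-2}$. With probability at least $1-1/N$, the set $W$ is empty and the server holds the sum. Multiplying the number of stages by the budget in Remark 1 gives (11). ∎

## Appendix E: Proof of Theorem 3

Consider a correct schedule with $T$ channel usages.

*Disjoint paths.* Form a graph with a vertex $(z,t)$ for each node $z$ and each $t=0,\ldots,T$. Join $(z,t-1)$ to $(z,t)$ by an arc of infinite capacity. For each transmission $e$ in channel usage $t$, add an arc of unit capacity from $(s_e,t-1)$ to $(r_e,t)$.

Fix a worker $n$ and set all other inputs to zero. Take a cut of finite capacity that separates $(n,0)$ from the server at time $T$. By induction on time, the knowledge at every vertex on the server's side is a function of the symbols on the arcs of the cut. The output takes $|\mathbb A|^d$ values, so the cut has at least $d$ arcs. By the integral max-flow min-cut theorem, there are $d$ paths from worker $n$ to the server that share no transmission. Each contains at most $T$ transmissions.

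The server receives at most one symbol per channel usage, so $T\ge d$. Going backward in time, the number of nodes that can reach the server at most doubles in each channel usage. Hence $2^T\ge N+1$.

*Load of a gap.* Let $S$ be feasible and $e\in S$. For $f\in S\setminus\{e\}$, (5) gives $p_f\ge\beta p_e(l_f/\delta(s_e,r_f))^\alpha$. Substituting this into the constraint of $e$ yields

$$\beta^2\sum_{f\in S\setminus\{e\}}\Big(\frac{l_el_f}{\delta(s_e,r_f)\,\delta(s_f,r_e)}\Big)^\alpha\le1. \tag{17}$$

We also have

$$\delta(s_e,r_f)\,\delta(s_f,r_e)\le(l_e+\delta(e,f))(l_f+\delta(e,f)). \tag{18}$$

If the closest ends are the two senders or the two receivers, this follows from the triangle inequality for each factor. Otherwise the left-hand side is at most $\delta(e,f)(l_e+l_f+\delta(e,f))$.

On the exponential chain, two links that cross the gap between nodes $n$ and $n+1$ have lengths at least $2^n$, and their left ends are within $2^n$ of each other. By (18), the corresponding term of (17) is at least $4^{-\alpha}$. So at most $B$ links cross a gap in one channel usage.

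Identify nodes with their indices, and let $\lambda_e=|s_e-r_e|$ be the number of gaps crossed by transmission $e$. Summing over all transmissions of the schedule gives

$$\sum_e\lambda_e\le BNT. \tag{19}$$

*Progress along the paths.* For a worker $n$ and a transmission $e$, define

$$w_n(e):=\ln\Big(1+\frac{\lambda_e}{1+|s_e-n|}\Big)\ge\ln\frac{1+|r_e-n|}{1+|s_e-n|}.$$

By telescoping, every path from $n$ to the server has weight at least $\ln(n+1)$. Call $e$ *near* $n$ if $1+|s_e-n|\le d\lambda_e$. Any other transmission has $w_n(e)<1/d$, so such transmissions contribute at most $T/d$ to a path. Adding the $d$ disjoint paths gives

$$\sum_{e\text{ near }n}w_n(e)\ge d\ln(n+1)-T. \tag{20}$$

For fixed $e$, each value of $1+|s_e-n|$ arises from at most two workers. Since $\ln(1+\lambda_e/u)$ decreases in $u$,

$$\sum_{n:\ e\text{ near }n}w_n(e)\le2\int_0^{d\lambda_e}\ln\Big(1+\frac{\lambda_e}u\Big)\,\mathrm du=2\lambda_e\Big(d\ln\frac{d+1}d+\ln(d+1)\Big)\le2\lambda_e\big(1+\ln(d+1)\big). \tag{21}$$

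Sum (20) over $n=1,\ldots,N$. Using (19), (21) and $\ln((N+1)!)\ge\frac N2\ln(N+1)$, we obtain

$$2BNT\big(1+\ln(d+1)\big)\ge\frac{dN}2\ln(N+1)-NT.$$

Rearranging gives (12). ∎

## Appendix F: Proof of Corollary 1

If $T^*(d)\le d/R$, the stream can be processed in consecutive batches of $d$ symbols without overlap. The latency is then at most $(d-1)/R+T^*(d)\le2d/R$.

For the first claim, take $d=\lceil\log_2(2\Delta)\rceil$. Theorem 1 gives $T^*(d)=O(d)$, so batching works at a constant rate.

For the second claim, write (11) as $T^*(d)\le C_2d(1+\ln N/\ln(d+1))$, and let $R\le1/(2C_2)$. If $1/R\ge C_2(1+\log_2N)$, then $d=1$ gives latency at most $C_2(1+\log_2N)$. Otherwise take $d=\lfloor N^{2C_2R}\rfloor$. Then $T^*(d)\le C_2d+d/(2R)\le d/R$, and the latency is at most

$$2d/R\le2C_2N^{2C_2R}(1+\log_2N).$$

For the third claim, consider a streaming schedule with rate $R$ and latency $D$. Setting all symbols after the $d$th to zero shows that $T^*(d)\le(d-1)/R+D$ for every $d$. The choice $d=1$ gives $D\ge\log_2N$.

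The choice $d=\lfloor RD\rfloor+1$ gives $T^*(d)\le2D$. By (12), there is a constant $c_1>0$ such that

$$2D\ge\frac{2c_1RD\ln N}{\ln(RD+2)},$$

that is, $RD+2\ge N^{c_1R}$. With $\mu=R\log_2N$, the two bounds read

$$\frac D{\log_2N}\ge\max\Big\{1,\ \frac{2^{c_1\mu}-2}\mu\Big\}.$$

For all $\mu>0$, the right-hand side is at least a positive constant times $2^{c_1\mu/2}=N^{c_1R/2}$. ∎
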